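\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}

\title{Scheduling a Quantum Switch with Unknown Links\\
Can Require Linear Memory or Exponential Backlog}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MaxWeight stabilizes a classical switch from its current state alone. For a general quantum switch that stores entanglement, the optimal scheduler of Bhambay, Vasantam and Walton also uses the generation and decoherence statistics of the links. We prove a lower bound on the cost of doing without them. For every $R\ge2$ and $\rho\in(1/R,1)$, we construct switches with $R$ request types, a large number $L$ of links, and load below $\rho$. Requests may involve $\Theta(L)$ links. A scheduler that knows the links has $O(1)$ mean backlog. A scheduler that is not told which link has which statistics, and that has at most $cL$ bits of memory, incurs backlog at least $e^{cL}$ for almost all assignments of the statistics to the links. Here $c>0$ depends only on $R$ and $\rho$. Both orders are attained on these switches: $O(L)$ bits give bounded backlog, and $O(\log L)$ bits give backlog $e^{O(L)}$. Below load $1/R$, with one quantum memory per link, $O(\log R)$ bits suffice for stability.
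\end{abstract}

\section{Introduction}
Quantum networks supply distant users with the entanglement needed for key distribution, sensing and distributed computation \cite{wehner}. A switch in such a network generates Link-Level Entanglements (LLEs) with its neighbours, stores them, and fuses them into the states that users request. Requests wait on one side of the switch. LLEs wait on the other side, where they may decohere. The scheduler decides whether to spend an LLE now or keep it for a request that cannot yet be served.

The standard scheduler for a classical switch is MaxWeight \cite{te,mckeown}. It is throughput optimal, and it is a fixed function of the current state, so nothing has to be estimated or remembered. Both properties survive when the availability of links follows an exogenous Markov chain with unknown transition probabilities \cite{andrews}. A MaxWeight policy is also throughput optimal for a quantum switch whose LLEs last for one slot \cite{vt}.

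The situation changes when LLEs can be stored. Zubeldia, Jhunjhunwala and Maguluri \cite{zjm} study this case on small topologies. For general topologies, Bhambay, Vasantam and Walton \cite{bvw} characterize the capacity region, show by example that MaxWeight is not throughput optimal, and suggest that its loss worsens in larger networks. Their Average Reward Entanglement (ARE) policy is asymptotically throughput optimal. It solves a Markov decision process built from the generation and decoherence probabilities of every link. The approach is extended to other systems in \cite{mdpn}. Srikant \cite{srikant} gives a polynomial-time policy for bipartite requests that achieves a fraction of the capacity region, and it too uses the generation rates. Learning-based scheduling of a quantum switch is considered in \cite{huang}.

The counter-example in \cite{bvw} excludes one policy. It leaves open that some other function of the current state, or a scheduler with a few adaptive parameters, performs as well as a scheduler that knows the links. The closest negative results that we know concern other models. Unlu \cite[Chapter 2]{unlu} shows that parameter-agnostic switching-curve policies can be unstable in the X-model of parallel servers. Gamarnik, Tsitsiklis and Zubeldia \cite{gtz} show that, under a symmetry assumption, a dispatcher with limited access to the queues needs logarithmic memory to be maximally stable. Yan and Varma \cite{yan} prove computational hardness for matching with abandonment. We instead allow any form of policy, full access to the current state and unlimited computation.

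We ask how much a scheduler must know about the links in order to use the capacity of a quantum switch. In the worst case the answer is a constant number of bits per link. With fewer bits, a scheduler either carries exponentially long queues or supports essentially no more load than is guaranteed by serving one request type at a time.

\subsection{Our contributions}
We work in the model of \cite{bvw}, with one quantum memory per link, Bernoulli arrivals and swaps that always succeed. Fix $R\ge2$ and $\rho\in(1/R,1)$. Any positive $\rho<1$ is allowed once $R$ is large enough.
\begin{enumerate}
\item We construct switches with $R$ request types and $L$ links whose link statistics are known up to a relabelling. The arrival rates and the capacity region do not depend on the labelling, and the load is below $\rho$. A scheduler that knows the labelling has mean backlog $O(1)$ (Theorem~\ref{thm:informed}).
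\item Every scheduler with at most $cL$ bits of memory has backlog at least $e^{cL}$ for all but an exponentially small fraction of labellings (Theorem~\ref{thm:lower}). This includes every fixed function of the current state and every learning algorithm of that size. Schedulers that do not distinguish between interchangeable links, such as MaxWeight, are unstable however much memory they have.
\item On these switches, $O(L)$ bits give mean backlog $O(1)$, and $O(\log L)$ bits give mean backlog $e^{O(L)}$ (Theorem~\ref{thm:upper}).
\item The threshold $1/R$ is the right one. At a fixed load below $1/R$, a scheduler with $O(\log R)$ bits and no statistics has mean backlog $O(1/\lambda_{\min})$ in every switch of our model, where $\lambda_{\min}$ is the smallest arrival rate (Theorem~\ref{thm:light}). In our examples $1/\lambda_{\min}=O(L)$.
\end{enumerate}
The lower bound is asymptotic in $L$, and our constant $c$ is extremely small. The examples use multipartite requests on $\Theta(L)$ links. We claim no lower bound for switches with only bipartite requests.

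As in the counter-example of \cite{bvw}, a small request can take an LLE that a larger one is about to need. The new ingredients are a mixture of link speeds that makes this event predictable only to a scheduler that knows the individual links, and a stopping inequality that compounds the loss over $R$ time scales. To handle memory we use the principle that a short description of a large random table says little about a few random entries. This principle is familiar from lower bounds for algorithms with advice, for example \cite{unruh}.

\subsection{Organization}
Section~\ref{sec:model} gives the model. Section~\ref{sec:example} defines schedulers with bounded memory and constructs the switches. Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} proves Theorems~\ref{thm:informed} and~\ref{thm:lower}, and the appendix proves Theorems~\ref{thm:upper} and~\ref{thm:light}.

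\section{System Model and Dynamics}\label{sec:model}

\subsection{Basic Notation}
We write $[R]=\{1,\dots,R\}$, $[x]_+=\max(x,0)$ and $|\bm q|=\sum_r q_r$. Intervals of time are intervals of integers.

\subsection{Switch Topology}
A switch has a set $\cL$ of $L$ links and has $R$ request types. Each link stores at most one LLE, so it is \emph{full} or \emph{empty}. A request of type $r$ needs one LLE from each link of a nonempty set $\cL_r\subseteq\cL$. Type $r$ is \emph{feasible} when all these links are full. A schedule is a possibly empty set of feasible types whose link sets are disjoint.

\subsection{Quantum Switch Dynamics}

\subsubsection{Order of events.}
Slot $t$ has four steps, and all random events in them are independent.
\begin{enumerate}
\item Each empty link $l$ generates an LLE with probability $p_l\in(0,1)$. Let $\bm Z(t)\in\{0,1\}^{\cL}$ be the resulting link state.
\item The scheduler observes $\bm Z(t)$ and the request queues $\bm Q(t)$, and chooses a schedule $\bm\sigma(t)\in\{0,1\}^R$. The LLEs of a scheduled type are consumed even if its queue is empty.
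\item A number $a_r(t)\sim\mathrm{Bernoulli}(\lambda_r)$ of type $r$ requests arrive, where $\lambda_r>0$. Thus
\[
Q_r(t+1)=[Q_r(t)-\sigma_r(t)]_++a_r(t).
\]
\item An LLE that remains on link $l$ decoheres with probability $d_l\in(0,1]$.
\end{enumerate}

\subsubsection{Marks.}
Call $f_l=d_l(1-p_l)$ the \emph{loss probability} of link $l$. We specify links by $(p_l,f_l)$; any positive pair with $p_l+f_l\le1$ is possible. The dynamics can be generated as follows. Independently in each slot, link $l$ receives the mark $+$ with probability $p_l$, the mark $-$ with probability $f_l$, and otherwise no mark. It is full after a $+$ and empty after a $-$. Without a mark it stays as the previous schedule left it. The scheduler sees the link states and not the marks. A link that is never used is a reversible two-state Markov chain. We call its maximal empty periods \emph{outages}.

\section{A Switch That Must Be Learned}\label{sec:example}

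\subsection{Scheduling Policies}
\begin{defn}
A \emph{controller with $b$ bits} has a memory state $m(t)\in\{0,1\}^b$. In each slot it draws $(\bm\sigma(t),m(t+1))$ from a distribution that is a fixed function of $(\bm Q(t),\bm Z(t),m(t))$.
\end{defn}
The function is arbitrary, and the queue lengths and link states are not charged to the memory. A clock is charged to it. Controllers with $0$ bits are the Markovian policies of \cite{bvw}. Such a policy is \emph{request-agnostic} if it depends only on $\bm Z(t)$. The \emph{mean backlog} of a controller is
\[
\limsup_{t\to\infty}\frac1t\sum_{s<t}\E|\bm Q(s)|,
\]
starting from empty queues, a designated memory state and the worst link state.

\subsection{Capacity Region}
Under a request-agnostic policy $\pi$, the all-empty link state can be reached in one step from every state. So $\bm Z$ has a unique stationary distribution. Let $\mu_r(\pi)$ be the stationary probability of scheduling type $r$, and put
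\[
\cC^\circ=\{\bm\lambda:\ \text{some request-agnostic $\pi$ has $\mu_r(\pi)>\lambda_r$ for all $r$}\}.
\]
Up to its boundary, this is the capacity region \cite[Theorem 1]{bvw}. We say that the \emph{load is below $\rho$} if $\bm\lambda/\rho\in\cC^\circ$.

\subsection{The Counter-Example}\label{sec:construction}
Fix $R\ge2$ and $\rho\in(1/R,1)$. Choose $\delta>0$, the reciprocal of an integer, so that
\begin{equation}\label{eq:delta}
R\rho(1-5R\delta)\ge1+4R\delta .
\end{equation}
In particular $\delta<1/10$. Set $N=10\,\delta^{-3}\,81^{1/\delta^2}$ and $h_R=1/2$. For $r=R,\dots,2$, define
\[
\Delta_r=\frac{2^N}{h_r},\qquad h_{r-1}=\frac{\delta}{\Delta_r},\qquad T_r=\frac{\Delta_r}{\delta^2},\qquad \phi_r=\delta^2h_r,\qquad y_r=3^{-1/\Delta_r}.
\]
The numbers $\Delta_r$ and $T_r$ are integers. We have $h_{r-1}\le\delta^2h_r$, $h_r\Delta_r\ge1/\delta$ and $h_{r-1}T_r=1/\delta$. Since $e^{-1/\delta}\le\delta/2$, it follows that
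\begin{equation}\label{eq:scales}
(1-h_r)^{\Delta_r}\le\frac\delta2,\qquad (1-h_{r-1})^{T_r}\le\frac\delta2,\qquad \sum_{i=1}^rh_i+\sum_{i=2}^r\phi_i\le(1+\delta)h_r .
\end{equation}
These quantities depend only on $R$ and $\rho$. The size of the switch is set by a further integer $n$, which tends to infinity.

\subsubsection{Links and requests.}
There are $R$ links called \emph{anchors}, numbered $1,\dots,R$. There are also $R-1$ \emph{groups} of $n$ links, numbered $2,\dots,R$. Thus $L=(R-1)n+R$. The set $\cL_r$ consists of anchors $1,\dots,r$ and groups $2,\dots,r$. Every type uses anchor~1, so at most one type is scheduled in a slot. A group is \emph{complete} when all its links are full. Each group link has a \emph{class} $j\in\{0,\dots,N\}$, and the link statistics are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Link & Generation probability & Loss probability\\
\hline
Anchor $1$ & $1/n$ & $h_1$\\
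Anchor $r\ge2$ & $\delta h_1$ & $h_r$\\
Class $j$ in group $r$ & $1-y_r^{\,j+1}$ & $\phi_r/n$\\
\hline
\end{tabular}
\end{center}
These pairs are admissible for large $n$. The loss probability does not depend on the class.

Let $w_j=\binom Nj2^{-N}$, and let $(n_0,\dots,n_N)$ be a most likely value of the multinomial distribution with parameters $n$ and $\bm w$. It has probability at least $(n+1)^{-(N+1)}$, so $n_j/n\to w_j$ by Hoeffding's inequality. Let $\Theta$ be the set of \emph{labellings} $\theta$ that give class $j$ to exactly $n_j$ links of each group. Two labellings differ by permutations within the groups. They therefore have the same capacity region.

\subsubsection{Arrival rates.}
For $r\ge2$ and $a\ge0$, put
\begin{equation}\label{eq:F}
F_r(a)=\sum_{j}w_j\,y_r^{(j+1)a}=2^{-N}y_r^a(1+y_r^a)^N .
\end{equation}
This is the probability that an outage lasts more than $a$ slots when the class is drawn from $\bm w$. Define, with empty sums and products when $r=1$,
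\begin{align*}
\omega_r&=\frac{\delta h_1}{\delta h_1+h_r}\exp\Big(-\phi_r\sum_{a\ge0}F_r(a)\Big)\quad(r\ge2),
& M_r&=\frac1{h_1}\prod_{i=2}^r\omega_i,\\
\eta_r&=1-\exp\Big(-\sum_{i=2}^r\phi_i\Big)\prod_{i=1}^r(1-h_i),
& \nu_r&=\eta_rM_r .
\end{align*}
For large $n$ and unused links, $\omega_r$ approximates the probability that anchor $r$ is full and group $r$ is complete. Likewise, $\nu_r$ approximates the expected number of separate periods in which type $r$ is feasible during the life of one LLE on anchor~1. By \eqref{eq:scales}, $h_r\le\eta_r\le(1+\delta)h_r$. Hence $\nu_1=1$, and $0<\nu_r\le\delta(1+\delta)<1$ for $r\ge2$. The arrival rates are
\begin{equation}\label{eq:lambda}
\lambda_r=\rho(1-5R\delta)\,\nu_r/n,\qquad r\in[R].
\end{equation}

\subsection{Time-Scale Separation}
We describe the mechanism informally. A period in which type $r$ is feasible lasts about $1/h_r$ slots. Within it there is a small chance of a much shorter period in which type $r+1$ is feasible. Serving type $r$ destroys that chance, while waiting risks losing type $r$. To serve both types at nearly their maximal rates, the scheduler must foresee the completion of group $r+1$ about $1/h_r$ slots ahead.

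A coming completion shows up $T_{r+1}\gg1/h_r$ slots in advance, as a shortage of empty links of class~1. A scheduler that does not know the classes cannot see this shortage among the far more numerous short outages. Even if it knows the age of every outage, it has almost no warning $\Delta_{r+1}\ll1/h_r$ slots in advance. Each link fails only once in $\Theta(n)$ slots, so the recent past says little about the class of the next link to fail. That information must already be in the memory or in the queue lengths.

\subsection{The Informed Scheduler}
Fix $\theta\in\Theta$. Let $X_r$ be the number of empty class~1 links in group $r$, and put
\[
\chi_r=y_r^2-\frac{\phi_r}n,\qquad \kappa_r=\frac{n_1\phi_r/n}{1-\chi_r}.
\]
If the links are never used, $\kappa_r$ is the stationary mean of $X_r$. Call group $r$ \emph{promising} when $X_r\le\kappa_r-\frac12\kappa_r\chi_r^{T_r}$. The following policy is request-agnostic.
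\begin{quote}
\textbf{Policy $\pi_\theta$}: Schedule the smallest feasible type $r$ such that $r=R$ or group $r+1$ is not promising. If there is no such type, schedule nothing.
\end{quote}

\section{Main Results}\label{sec:results}
Theorems~\ref{thm:informed}--\ref{thm:upper} concern the switch of Section~\ref{sec:construction} with the arrival rates \eqref{eq:lambda}. They hold for all sufficiently large $n$. The threshold on $n$ and the constants $c,C>0$ depend only on $R$ and $\rho$.

\subsection{Known Links}
\begin{thm}\label{thm:informed}
For every $\theta\in\Theta$, the load is below $\rho$ and the policy $\pi_\theta$ has mean backlog at most $C$.
\end{thm}

\subsection{Unknown Links}
In the next theorem the controller is chosen before $\theta$. It may depend on everything else in the construction. Call a policy \emph{label-blind} if it observes the group links only through the number of empty links in each group. It may remember its entire history.

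\begin{thm}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Fix a controller with at most $cL$ bits. For all but a fraction $e^{-cL}$ of the labellings $\theta\in\Theta$, and for every initial state of the queues, links and memory,
\[
\limsup_{t\to\infty}\P\big(|\bm Q(t)|\le e^{cL}\big)\le e^{-L}.
\]
\item[(b)] Under every label-blind policy, for every $\theta\in\Theta$ and every initial state, $\liminf_{t\to\infty}|\bm Q(t)|/t>0$ almost surely.
\end{enumerate}
\end{thm}

\begin{rem}
The initial memory state in (a) may depend on $\theta$. So (a) also applies to a fixed architecture with $cL$ bits of parameters trained off-line on the true switch. It applies as well to ARE computed from a fixed nominal model: with update period $\tau$, that policy stores only a clock and the sampled queue lengths modulo $2\tau+1$, which is $O(R\log(\tau+1))$ bits. Part (b) covers MaxWeight with arbitrary weights on the request types, with ties broken without reference to link labels.
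\end{rem}

\subsection{Sharpness}
On these switches, the linear memory bound in Theorem~\ref{thm:lower}(a) cannot be raised beyond a constant factor, and exponential backlog cannot be replaced by instability.

\begin{thm}\label{thm:upper}
\leavevmode
\begin{enumerate}
\item[(a)] One controller with at most $CL$ bits has mean backlog at most $C$ for every $\theta\in\Theta$.
\item[(b)] One controller with at most $C\log L$ bits has mean backlog at most $e^{CL}$ for every $\theta\in\Theta$.
\end{enumerate}
\end{thm}

The last result explains the condition $\rho>1/R$.

\begin{thm}\label{thm:light}
For every topology in the model of Section~\ref{sec:model}, there is a controller with $\lceil\log_2(R+1)\rceil$ bits with the following property. For all link statistics and arrival rates with load below $\rho<1/R$, its mean backlog is at most $2/\big((1-R\rho)\min_r\lambda_r\big)$.
\end{thm}

\section{Proofs of Main Results}\label{sec:proofs}
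Terms $o(1)$ refer to $n\to\infty$. They are uniform in the labelling, the controller and the initial state. Constants depend only on $R$ and $\rho$.

\subsection{Episodes}
Let $\bm Y$ be a stationary copy of the links other than anchor~1. It is driven by the same marks as the switch, and its LLEs are never used. The \emph{episode} starting at slot $t$ is the process in which anchor~1 is full and the other links follow $\bm Y$. It ends just before the next $-$ mark of anchor~1.

Let $G=\lceil\sqrt n\,\rceil$. A $+$ mark of anchor~1 in a slot $t>3G$ is \emph{clean} if the following three conditions hold.
\begin{itemize}
\item Anchor~1 has no other $+$ mark in $[t-3G,t+G]$.
\item Anchor~1 has a $-$ mark in $[t-3G,t-2G]$ and another in $(t,t+G]$.
\item Every other link has a $+$ mark in $(t-2G,t-G]$.
\end{itemize}

\begin{lem}\label{lem:clean}
Given a $+$ mark of anchor~1 at $t>3G$, it is clean with probability $1-o(1)$. If it is clean then, under any policy, anchor~1 is empty on $[t-2G,t)$ and the other links agree with $\bm Y$ on $[t-G,t]$. The switch then follows the episode starting at $t$ until the episode ends or a type has been scheduled.
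\end{lem}
\begin{proof}
The probability of not being clean is at most $4G/n+2(1-h_1)^G+L(1-p_*)^G$, where the constant $p_*>0$ is the least generation probability of the other links. If the mark is clean, anchor~1 is empty on $[t-2G,t)$, so nothing is scheduled there. Every other link therefore agrees with $\bm Y$ from its $+$ mark until it is next consumed.
\end{proof}

For an episode starting at $0$, let $\cE_r(t)$ be the event that slot $t$ belongs to the episode and type $r$ is feasible in it. A \emph{run} of $\cE_r$ is a maximal interval on which this event holds.

\subsection{Bounded Backlog: Proof of Theorem~\ref{thm:informed}}
We first show that a group is rarely promising, but is almost always promising before it completes.

\begin{lem}\label{lem:warning}
In $\bm Y$, group $r$ is promising in a given slot $t$ with probability at most $\delta$. Given that it is complete in slot $t$, it is promising throughout $[t-T_r,t]$ with probability at least $1-\delta$.
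\end{lem}
\begin{proof}
We drop the index $r$. We have $\phi w_1=\delta^2N/\Delta$ and $1-y^2\le2\ln3/\Delta$. Therefore
\[
\lim_{n\to\infty}\kappa\chi^{2T}=\frac{\phi w_1}{1-y^2}\,y^{4T}\ge\frac{\delta^2N}{2\ln3}\,81^{-1/\delta^2}>\frac4\delta .
\]
The count $X(t)$ is binomial with mean $\kappa$. By Chebyshev's inequality, the group is promising with probability at most $4/(\kappa\chi^{2T})\le\delta$.

Now condition on completion at $t$. By reversibility, $s\mapsto X(t-s)$ is the same chain started from $0$. One step of this chain multiplies the expectation of $\kappa-X$ by $\chi$. So $\chi^{-s}(\kappa-X(t-s))$ is a martingale with initial value $\kappa$. Its variance at $s=T$ is at most $\kappa\chi^{-2T}$, because $X(t-T)$ is binomial with mean at most $\kappa$. By Doob's inequality, the martingale stays above $\kappa/2$ up to $s=T$ with probability at least $1-4/(\kappa\chi^{2T})$. On that event $\kappa-X(t-s)\ge\frac12\kappa\chi^T$ for all $s\le T$.
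\end{proof}

\begin{lem}\label{lem:episode}
In an episode, the first type that $\pi_\theta$ schedules is $r$ with probability at least $(1-3R\delta-o(1))\nu_r$.
\end{lem}
\begin{proof}
Let $M_r'=\sum_t\P(\cE_r(t))$ and $\eta_r'=1-\prod_{l\in\cL_r}(1-f_l)$. Since $n_j/n\to w_j$, we have $M_r'\to M_r$ and $\eta_r'\to\eta_r$. By \eqref{eq:scales}, $\eta_r'\le(1+\delta)h_r$.

Define a probability law on pairs consisting of an episode and a slot $t$, by weighting each pair by $\bm1_{\cE_r(t)}/M_r'$. Under this law $t$ equals $k$ with probability $h_1(1-h_1)^k$. Read backwards from $t$, the links of $\bm Y$ are independent two-state chains with their usual transition probabilities, and are independent of $t$. Those in $\cL_r$ start full, and the others are stationary. Let $s$ be the first slot of the run of $\cE_r$ that contains $t$. Consider the following conditions.
\begin{enumerate}
\item[(i)] For each $i<r$, group $i+1$ is promising throughout $[t-T_{i+1},t]$.
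\item[(ii)] For each $i<r$, the event $\cE_i$ does not occur before $t-T_{i+1}$.
\item[(iii)] The event $\cE_r$ does not occur before $s$.
\item[(iv)] Either $r=R$, or group $r+1$ is not promising at $s$.
\end{enumerate}
By Lemma~\ref{lem:warning}, (i) fails with probability at most $\delta$ for each $i$. The same lemma bounds the failure probability of (iv) by $\delta$, since group $r+1$ is independent of $s$.

Going backwards, an anchor $i\ge2$ changes from empty to full within $t$ steps with probability at most $\delta h_1\E t\le\delta$. Call such a change a return. For $2\le i<r$, condition (ii) fails only if anchor $i$ returns or stays full for $T_{i+1}$ steps. For $i=1$ it fails only if $t>T_2$. By \eqref{eq:scales}, each case has probability at most $2\delta$.

Condition (iii) is automatic for $r=1$. For $r\ge2$, regard passing slot $0$ as a loss of anchor~1, which has probability $h_1$ per backward step. At the first backward step where a link of $\cL_r$ is lost, anchor $r$ is lost with probability $h_r/\eta_r'\ge1-\delta$. If this happens and anchor $r$ does not return, then (iii) holds. So (iii) fails with probability at most $2\delta$.

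All four conditions therefore hold with probability at least $1-3R\delta$. By (i) and (ii), $\pi_\theta$ then schedules no type $i<r$ up to $s$. By (iii), it schedules no other type before $s$. By (iv), it schedules type $r$ at $s$.

Let $x_r$ be the probability, under the original law, that the first type scheduled is $r$ and that it is scheduled at the start of a run of $\cE_r$. Given the past, that run has mean length $1/\eta_r'$. Hence $x_r/\eta_r'\ge(1-3R\delta)M_r'$.
\end{proof}

A \emph{frame} is an interval of $n$ slots. A $+$ mark of anchor~1 yields an \emph{offer to type $r$} if $r$ is the first type that $\pi_\theta$ recommends from that slot on, and this happens before the next mark of anchor~1.

\begin{prop}\label{prop:frame}
Suppose that the scheduler follows $\pi_\theta$, except that it may idle instead of scheduling type~1. From any state, the expected number of offers to type $r$ made in a frame, by marks after its first slot, is at least $(1-4R\delta)\nu_r$.
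\end{prop}
\begin{proof}
Let the frame be $[0,n)$. Each slot $t\in(3G,n-G)$ has a $+$ mark of anchor~1 with probability $1/n$. By Lemmas~\ref{lem:clean} and~\ref{lem:episode}, this mark yields an offer to type $r$ by slot $t+G$ with probability at least $(1-3R\delta)\nu_r-o(1)$. Sum over $t$.
\end{proof}

We also use the standard quadratic drift bound; see \cite{gnt}.

\begin{lem}\label{lem:queue}
Let $Q_0=0$ and $Q_{k+1}\le[Q_k-S_k]_++A_k$, with all variables nonnegative. Suppose that, given $Q_k$, the mean of $S_k-A_k$ is at least $a>0$ and the mean of $S_k^2+A_k^2$ is at most $V$. Then $K^{-1}\sum_{k<K}\E Q_k\le V/(2a)$ for all $K\ge1$.
\end{lem}
\begin{proof}
Take expectations in $Q_{k+1}^2\le Q_k^2+S_k^2+A_k^2-2Q_k(S_k-A_k)$ and sum over $k$.
\end{proof}

Proposition~\ref{prop:frame} gives $\mu_r(\pi_\theta)\ge(1-4R\delta)\nu_r/n>\lambda_r/\rho$, so the load is below $\rho$. Apply Lemma~\ref{lem:queue} to queue $r$ at frame boundaries, with $a=R\delta\nu_r$. The numbers of arrivals and of services in a frame are each stochastically at most $1+\mathrm{Binomial}(n,1/n)$, so $V$ is a constant. Within a frame, the expected queue length grows by at most one. This proves Theorem~\ref{thm:informed}. \hfill$\blacksquare$

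\subsection{Exponential Backlog: Proof of Theorem~\ref{thm:lower}}
Give each scheduling of type $r$ the \emph{reward} $1/\nu_r$, and let $u=\max_r1/\nu_r$. To keep up with arrivals, a scheduler must earn at least $1+4R\delta$ per $+$ mark of anchor~1, by \eqref{eq:delta} and \eqref{eq:lambda}. We first show that this is impossible in a limit model where outages carry no labels. We then show that a controller with few states can do no better, for most $\theta$.

\subsubsection{The limit model}
The \emph{limit model} is an episode starting at $0$ in which each group is replaced by a stationary stream of outages. In every slot $s\in\mathbb Z$, a $\mathrm{Poisson}(\phi_r)$ number of outages start in group $r$. Each lasts for a random number of slots, and is still active in slot $s+a$ with probability $F_r(a)$. All these variables are independent. A group is complete when it has no active outage. The events $\cE_r(t)$ are defined as before.

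Let $\cF_t$ record the marks of the anchors up to $t$, which outages are active in each slot up to $t$, and an independent random seed. In particular it gives the age of every active outage. We have $\sum_t\P(\cE_r(t))=M_r$, and
\begin{equation}\label{eq:hazard}
\P\big(\cE_r(t+1)\mid\cF_t\big)=1-\eta_r\quad\text{on }\cE_r(t).
\end{equation}
Thus the expected number of runs of $\cE_r$ is $\nu_r$. The next lemma is the counterpart of Lemma~\ref{lem:warning}: without the classes, there is almost no warning.

\begin{lem}\label{lem:mask}
For $r\ge2$, write the conditional probability given $\cF_{t-\Delta_r}$ that anchor $r$ is full and group $r$ is complete at $t$ as $\omega_r\Lambda$. Then $\E[\Lambda-1]_+\le\delta$.
\end{lem}
\begin{proof}
We drop the index $r$. Write $\Lambda=\Lambda_1\Lambda_2$, where $\Lambda_1$ is the ratio of the conditional to the unconditional probability for the group, and $\Lambda_2$ is the same ratio for the anchor. They are independent and have mean one.

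The numbers of active outages of ages $a=0,1,\dots$ in slot $t-\Delta$ are independent Poisson variables with means $\phi F(a)$. An outage of age $a$ is still active at $t$ with probability $g(a)=F(a+\Delta)/F(a)$. Later outages are independent of $\cF_{t-\Delta}$. So $\Lambda_1$ is proportional to the product of $1-g(a)$ over the active outages. The Poisson generating function gives
\[
\ln\E\Lambda_1^2=\sum_{a\ge0}\phi F(a)\big[(1-g(a))^2-1+2g(a)\big]=\phi\sum_{a\ge0}\frac{F(a+\Delta)^2}{F(a)} .
\]
Insert \eqref{eq:F}, with $y^\Delta=1/3$ and $\phi2^{-N}=\delta^2/\Delta$. This yields
\[
\ln\E\Lambda_1^2=\frac{\delta^2}{9\Delta}\sum_{a\ge0}y^a\left(\frac{(1+y^a/3)^2}{1+y^a}\right)^{N}\le\frac{\delta^2}{9\Delta(1-y)}\le\frac{\delta^2}6 .
\]
We used $(1+x/3)^2\le1+x$ on $[0,1]$ and $1-y\ge2/(3\Delta)$. The bound does not depend on $N$. It follows that $\operatorname{Var}\Lambda_1\le\delta^2$, and so $\E[\Lambda_1-1]_+=\frac12\E|\Lambda_1-1|\le\delta/2$.

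Let $\psi$ be the stationary probability that the anchor is full, and put $\varrho=(1-\delta h_1-h_r)^\Delta$. Then $\Lambda_2=1+\varrho(1-\psi)/\psi$ if the anchor is full at $t-\Delta$, and $\Lambda_2=1-\varrho$ otherwise. So $\E[\Lambda_2-1]_+\le\varrho\le\delta/2$ by \eqref{eq:scales}. Finally, $[\Lambda-1]_+\le\Lambda_1[\Lambda_2-1]_++[\Lambda_1-1]_+$.
\end{proof}

\subsubsection{A stopping inequality}
\begin{prop}\label{prop:stop}
In the limit model, let $\tau\in\{0,1,\dots,\infty\}$ be a stopping time for $(\cF_t)$, and let $\cE_r(\infty)$ be empty. Then
\[
\sum_{r=1}^R\frac{\P(\cE_r(\tau))}{\nu_r}\le1+3(R-1)\delta .
\]
\end{prop}
\begin{proof}
Define the following numbers in $[0,1]$:
\[
\alpha_r=\frac1{\nu_r}\E\,\#\{\text{runs of $\cE_r$ that start at or before }\tau\},\qquad
\beta_r=\frac1{M_r}\sum_t\P(\cE_r(t),\,\tau>t).
\]
A run that starts at or before $\tau$ either contains $\tau$ or has its last slot before $\tau$. By \eqref{eq:hazard}, the expected number of runs of the second kind is $\eta_rM_r\beta_r$. Hence
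\[
\P(\cE_r(\tau))/\nu_r=\alpha_r-\beta_r .
\]
Since $\alpha_1=1$ and $\beta_R\ge0$, it suffices to prove that $\alpha_{r+1}\le\beta_r+3\delta$ for $r<R$.

Put $\Delta=\Delta_{r+1}$. Count the first $\Delta$ slots of each run of $\cE_{r+1}$ that starts at or before $\tau$, or all its slots if it is shorter. Whether a run is counted is known when it starts. By \eqref{eq:hazard}, it contributes $(1-(1-\eta_{r+1})^\Delta)/\eta_{r+1}$ slots on average. Every counted slot $t$ has $\tau>t-\Delta$. With \eqref{eq:scales}, this gives
\begin{equation}\label{eq:step1}
(\alpha_{r+1}-\delta/2)M_{r+1}\le\sum_t\P(\cE_{r+1}(t),\,\tau>t-\Delta).
\end{equation}

Condition on $\cF_{t-\Delta}$ and on the entire paths of the anchors and groups with index at most $r$. This determines both $\cE_r(t)$ and $\{\tau>t-\Delta\}$. Anchor $r+1$ is full and group $r+1$ is complete at $t$ with conditional probability $\omega_{r+1}\Lambda$, where $\Lambda$ is as in Lemma~\ref{lem:mask}. Since $\Lambda\le1+[\Lambda-1]_+$ and $\Lambda$ is independent of $\cE_r(t)$,
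\begin{equation}\label{eq:step2}
\P(\cE_{r+1}(t),\,\tau>t-\Delta)\le\omega_{r+1}\Big(\P(\cE_r(t),\,\tau>t-\Delta)+\delta\,\P(\cE_r(t))\Big).
\end{equation}

At most $\Delta$ slots satisfy $t-\Delta<\tau\le t$, and the probability that $\cE_r$ ever occurs is at most $\nu_r$. Therefore
\begin{equation}\label{eq:step3}
\sum_t\P(\cE_r(t),\,\tau>t-\Delta)\le M_r\beta_r+\Delta\nu_r=M_r(\beta_r+\Delta\eta_r).
\end{equation}
Here $\Delta\eta_r\le(1+\delta)\delta\le3\delta/2$. Since $\omega_{r+1}M_r=M_{r+1}$, inequalities \eqref{eq:step1}--\eqref{eq:step3} give $\alpha_{r+1}\le\beta_r+3\delta$.
\end{proof}

\subsubsection{Averaging over the classes}
We choose two more constants. The expected number of empty group links in $\bm Y$ is bounded in $n$. Choose $J$ so that this number exceeds $J$ with probability at most $\delta/(3u)$. Choose $W$ so that $(1-h_1)^W\le\delta/(3u)$ and the following event of the limit model has probability at most $\delta/(2u)$:
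\begin{equation}\label{eq:old}
\begin{gathered}
\text{an outage that started by slot $-W$ is still active at $0$, or}\\
\text{some anchor $r\ge2$ has no mark in $(-W,0]$.}
\end{gathered}
\end{equation}

Fix a controller, for now with any countable set of memory states. A state $x=(\bm q,\bm z,m)$ is \emph{typical} if anchor~1 is empty and the set $I$ of empty group links has at most $J$ elements. Let $\theta$ be any assignment of classes, not necessarily in $\Theta$. Start the switch from a typical $x$ in slot $-W$, and condition on a $+$ mark of anchor~1 in slot $0$. Let $v(x,\theta)$ be the expected reward earned in $[0,W]$ on the event that anchor~1 has no other $+$ mark in $(-W,W]$. On this event a type is scheduled at most once in $[-W,W]$, and no LLE is consumed before then.

\begin{lem}\label{lem:average}
Let $x$ be typical, and fix the classes of the links in $I$.
\begin{enumerate}
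\item[(a)] If the other classes are independent with law $\bm w$, then $\E v(x,\theta)\le1+(3R-2)\delta$.
\item[(b)] Changing the class of one link outside $I$ changes $v(x,\theta)$ by at most $2Wu/n$.
\end{enumerate}
\end{lem}
\begin{proof}
For (b), couple the two switches so that the link has the same $-$ marks in both and all other randomness is shared. With probability at least $1-2W/n$, it has no $-$ mark in $(-W,W]$. It is then full in both switches until a type has been scheduled, so the rewards counted by $v$ agree.

For (a), consider the links of group $r$ outside $I$, left unused. There are between $n-J$ and $n$ of them, and their paths are independent and identically distributed. Such a link has its first outage starting in a given slot of $(-W,W]$ with probability $(1+O(1/n))\phi_r/n$. This does not depend on its class, so the duration has tail $F_r$ and is independent of the start. The link has a second outage in $(-W,W]$ with probability $O(1/n^2)$.

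The laws $\mathrm{Binomial}(k,p)$ and $\mathrm{Poisson}(kp)$ are within $kp^2$ in total variation \cite{lecam}. So the collection of starts and durations is within $O(1/n)$ of the collection of outages of the limit model that start in $(-W,W]$. By symmetry, when no link fails twice, the links that carry these outages are a uniformly random choice of distinct links.

An observer of the limit model can therefore simulate the controller from state $x$. It ignores outages that started by slot $-W$, and assigns each new outage to a uniformly chosen unassigned link of the group outside $I$. (It gives up if none is left.) It runs anchors $2,\dots,R$ from their states in $\bm z$, using their observed marks. It treats anchor~1 as full exactly during the episode. It draws the paths of the links in $I$, the request arrivals and the controller's random choices from its seed.

Let $\tau$ be the first slot in $[0,W]$ in which the simulated controller schedules a type, or $\infty$ if there is none. This is a stopping time, and the expected reward at $\tau$ is at least $\E v(x,\theta)-o(1)$. If type $r$ is scheduled and \eqref{eq:old} does not occur, then $\cE_r(\tau)$ holds in the limit model. Proposition~\ref{prop:stop} now gives
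\[
\E v(x,\theta)\le1+3(R-1)\delta+\delta/2+o(1).\qedhere
\]
\end{proof}

\subsubsection{Positive drift}
Let $U(t)=\sum_rQ_r(t)/\nu_r$. Then $|\bm Q(t)|\le U(t)\le u|\bm Q(t)|$.

\begin{lem}\label{lem:drift}
Fix $\theta\in\Theta$ and an initial state. Suppose that
\begin{equation}\label{eq:poor}
v(x,\theta)\le1+(3R-1)\delta
\end{equation}
for all typical $x$ with $|\bm q|\le|\bm Q(0)|+Rn^2$. Then $\E[U(n^2)-U(0)]\ge1$.
\end{lem}
\begin{proof}
Credit each reward to the most recent $+$ mark of anchor~1. Each mark receives at most one reward. At most one reward in $[0,n^2)$ is not credited to a mark in $(0,n^2)$.

Condition on such a mark in a slot $t\in(3G,n^2)$. By Lemma~\ref{lem:clean} and the choice of $J$, the state at $t-W$ is typical except with probability $\delta/(3u)+o(1)$. Its total queue length is at most $|\bm Q(0)|+Rn^2$. Another $+$ mark in $(t-W,t+W]$ has probability $o(1)$. A reward after slot $t+W$ is credited to this mark with probability at most $(1-h_1)^W\le\delta/(3u)$. Every other reward credited to it is counted by $v$. So its expected credit is at most
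\[
1+(3R-1)\delta+2\delta/3+o(1)\le1+3R\delta .
\]
The expected total reward in $[0,n^2)$ is therefore at most $n(1+3R\delta)+u(1+3G/n)$. Service lowers $U$ by at most the reward. By \eqref{eq:delta} and \eqref{eq:lambda}, arrivals raise $U$ by at least $n(1+4R\delta)$ in expectation. The difference exceeds one for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We use McDiarmid's inequality \cite{mcdiarmid}. If a function of $k$ independent variables changes by at most $a$ when one variable changes, then it exceeds its mean by more than $\delta$ with probability at most $\exp(-2\delta^2/(ka^2))$.

First draw all classes independently from $\bm w$. Fix a typical $x$ and condition on the classes in $I$. By Lemma~\ref{lem:average} and $L\le Rn$, inequality \eqref{eq:poor} fails with probability at most $e^{-c_1L}$, where $c_1=\delta^2/(2W^2u^2R^2)$.

Put $c=c_1/(3R+3)$. There are at most $e^{3RcL}$ queue vectors with $|\bm q|\le e^{2cL}+Rn^2$. There are at most $e^{cL}$ memory states and at most $2^R(L+1)^J$ typical link states. The random assignment lies in $\Theta$ with probability at least $(n+1)^{-(N+1)R}$, and is then uniform on $\Theta$. By a union bound, the fraction of $\theta\in\Theta$ for which \eqref{eq:poor} fails at one of these states is at most
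\[
2^R(L+1)^J(n+1)^{(N+1)R}\,e^{(3R+1)cL-c_1L}\le e^{-cL}.
\]

Fix any other $\theta$, and let $\epsilon=n^{-5}$. Over $n^2$ slots, $U$ changes by at most $uRn^2$. From any state with $|\bm Q(0)|\le e^{2cL}$, Lemma~\ref{lem:drift} and the bound $e^{-s}\le1-s+s^2$ for $|s|\le1$ give
\[
\E e^{-\epsilon(U(n^2)-U(0))}\le1-\epsilon+\epsilon^2u^2R^2n^4\le1-\epsilon/2 .
\]
From any other state, $e^{-\epsilon U(n^2)}\le\exp(1-\epsilon e^{2cL})$. Hence, for every $t$,
\[
\E e^{-\epsilon U(t+n^2)}\le(1-\epsilon/2)\,\E e^{-\epsilon U(t)}+\exp(1-\epsilon e^{2cL}).
\]
Iterating this and applying Markov's inequality, we obtain
\[
\limsup_{t\to\infty}\P\big(|\bm Q(t)|\le e^{cL}\big)\le\frac2\epsilon\exp\big(1-\epsilon e^{2cL}+\epsilon ue^{cL}\big),
\]
which is at most $e^{-L}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take the observed history as the memory state. Fix $\theta\in\Theta$ and a typical $x$. For a label-blind policy, $v(x,\theta)$ is unchanged by permuting the classes of the links outside $I$ within a group. Let $\theta'$ agree with $\theta$ on $I$ and have independent classes elsewhere. Since $n_j/n\to w_j$, we can turn $\theta'$ into such a permutation of $\theta$ by changing $o(n)$ classes in expectation. Lemma~\ref{lem:average} then gives $v(x,\theta)\le1+(3R-2)\delta+o(1)$.

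So \eqref{eq:poor} holds for all typical $x$. By Lemma~\ref{lem:drift}, the bounded increments of $U(kn^2)$ have conditional mean at least one. The strong law for martingales gives $\liminf_kU(kn^2)/k\ge1$ almost surely, which proves the claim.
\end{proof}

\section{Conclusion}
The ARE policy uses link statistics that MaxWeight never needed. We have shown that, in switches with large multipartite requests, every good scheduler may need a linear amount of this information. At any fixed load above $1/R$, there are switches in which it must be held in $\Omega(L)$ bits of memory or paid for with exponential backlog. Natural next questions are whether the effect appears at practical switch sizes, and how much knowledge is needed when all requests are bipartite.

\appendix

\section{Matching Upper Bounds: Proof of Theorem~\ref{thm:upper}}
Put $\rho'=1-\frac92R\delta$. Then $n\lambda_r<\rho'\nu_r<(1-4R\delta)\nu_r$, and both gaps are constants.

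\begin{proof}[Proof of (a)]
The controller works in epochs of $K_2$ frames and idles for the first $K_1$ of them. During this time, whenever a group link is empty, its state in the next slot is a fresh Bernoulli sample of its generation probability. The controller records the first $K_0$ samples of each link. It declares the link to be of class~1 if it has $K_0$ samples and their mean is closer to the class~1 probability than to that of any other class. For the rest of the epoch it runs the informed rule, with the declared links in place of the true class~1 links and with the same thresholds. For constant $K_0,K_1,K_2$, this needs $O(1)$ bits per link and a clock of $O(\log n)$ bits.

Fix $\varepsilon>0$. The class probabilities within a group are distinct constants, so we can choose $K_0$ such that $K_0$ samples mislead with probability at most $\varepsilon/2$. Each $-$ mark yields a sample in the next slot, and these marks occur at rate $\phi_r$ per frame. So we can choose $K_1$ such that a link has too few samples with probability at most $\varepsilon/2$. From any state at the start of an epoch, the expected number of misclassified links is then at most $\varepsilon L$.

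Condition on the declarations and consider a later frame, with $\bm Y$ started afresh. In an episode the controller agrees with $\pi_\theta$ unless a misclassified link is empty in some slot. An episode has mean length $1/h_1$, and a given group link of $\bm Y$ is empty in a given slot with probability $O(1/n)$. The proof of Proposition~\ref{prop:frame}, averaged over the declarations, shows that type $r$ is scheduled at least $(1-4R\delta)\nu_r-C'\varepsilon$ times per frame in expectation. Here $C'$ does not depend on $\varepsilon$.

Choose $\varepsilon$ so that this is at least $\rho'\nu_r$ for all $r$. Then choose $K_2$ so that $(K_2-K_1)\rho'\nu_r\ge K_2n\lambda_r+1$ for all $r$. Lemma~\ref{lem:queue} applies at epoch boundaries with $a=1$ and constant $V$. The expected number of arrivals within an epoch is also bounded.
\end{proof}

For (b), the controller tries the candidate policies in a fixed order, as in switching adaptive control \cite{fb}. It stores the index of the current candidate in a queue length. Queue lengths are used as counters, for a different purpose, in \cite{gamarnik}.

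\begin{proof}[Proof of (b)]
List $\Theta$ as $\theta_0,\dots,\theta_{H-1}$, where $H\le(N+1)^L$. Let $K=C_0L$ for an integer constant $C_0$ chosen below, and let $D=3Kn$. The controller works in rounds of $K$ frames.

A round starts with $Q_1\in[kD,kD+K]$ for some $k<H$. The controller follows $\pi_{\theta_k}$, except that it idles instead of scheduling type~1 when $Q_1=kD$. Thus $\lfloor Q_1/D\rfloor=k$ throughout the round, and $k$ need not be stored. The round \emph{succeeds} if it ends with $Q_1\le kD+K$ and each type $r\ge2$ was scheduled at least $\rho'\nu_rK$ times. After a success, a new round starts at once. After a failure, the controller idles until $Q_1=(k+1)D$; it waits until $Q_1$ is not a multiple of $D$ and then until it is one. If $k+1=H$, it next schedules type~1 whenever possible until $Q_1=0$. Then a new round starts. A clock, $R-1$ counters and a few flags suffice, so the memory is $O(\log L)$ bits.

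Suppose that $\theta_k$ is the true labelling. Let $\xi$ be the number of offers to type $r$ counted in Proposition~\ref{prop:frame} for one frame. Given the past, $\E\xi\ge(1-4R\delta)\nu_r$ and $\E\xi^2\le2$. So $\E e^{-s\xi}\le\exp(-s(1-4R\delta)\nu_r+s^2)$ for $s\ge0$. By Chernoff's method, there is a constant $c'>0$, independent of $C_0$, with the following property. Except with probability $(R+1)e^{-c'K}$, each type $r$ receives at least $\rho'\nu_rK$ offers in the round, and at most $\rho'K$ requests of type~1 arrive.

On this event the round succeeds. Indeed, all offers to types $r\ge2$ are taken. If all offers to type~1 are taken, then $Q_1$ ends no higher than it started. If one is declined, then $Q_1=kD$ at that time, so $Q_1$ ends at most at $kD+K$.

A \emph{cycle} is one pass through $k=0,\dots,H-1$ and back to $Q_1=0$. Apart from successful rounds, it has $H$ failed rounds, $H$ idle periods and one draining period. An idle period waits for at most $D$ arrivals. While draining, after the first slot, $Q_1$ is a random walk with steps in $\{-1,0,1\}$ and drift at most $-(1-\rho)/n$. So the time outside successful rounds has mean at most $H\operatorname{poly}(n)$ and second moment at most $H^2\operatorname{poly}(n)$. A round fails if anchor~1 has no $+$ mark after its first slot, which has probability at least $e^{-2K}$. Hence the length $\ell$ of a cycle has $\E\ell^2\le e^{O(L)}$, whatever the state at its start.

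Let $\Sigma$ be the number of successful rounds in a cycle. The true labelling is tried in every cycle, so $\E\Sigma\ge e^{c'K}/(R+1)-1$. For $r\ge2$, let $S$ and $A$ be the numbers of schedulings and arrivals of type $r$ in the cycle. Wald's identity gives $\E A=\lambda_r\E\ell$, so
\[
\E[S-A]\ge(\rho'\nu_r-n\lambda_r)K\,\E\Sigma-H\operatorname{poly}(n).
\]
This is at least one for large $n$ if $c'C_0>\ln(N+1)$.

Let $t_i$ be the start of cycle $i$ and $\ell_i$ its length. We have $Q_1(t_i)=0$, and Lemma~\ref{lem:queue} bounds the other queues. Hence $t^{-1}\sum_{i<t}\E|\bm Q(t_i)|\le e^{O(L)}$ for all $t$. Finally,
\[
\sum_{s<t}|\bm Q(s)|\le\sum_{i<t}\ell_i\big(|\bm Q(t_i)|+R\ell_i\big).
\]
Taking expectations, first conditionally on the state at $t_i$, shows that the mean backlog is $e^{O(L)}$.
\end{proof}

\section{Light Load: Proof of Theorem~\ref{thm:light}}
\begin{proof}
The controller stores a target type or the value ``none''. If it has no target and some queue is nonempty, it takes the first such type as its target. It schedules nothing until the target is feasible. It then schedules the target and clears it.

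Suppose that the links of $\cL_r$ are emptied in slot $0$ and then left unused. Let $D_r\ge1$ be the first slot in which they are all full, and let $\bar D_r=\E D_r$. With the marks fixed, link states are monotone in the initial state, and consumption only lowers them. This has two consequences. First, under any policy, successive schedulings of type $r$ are separated by at least independent copies of $D_r$. So $\mu_r(\pi)\le1/\bar D_r$ for every request-agnostic $\pi$, and hence $\lambda_r\bar D_r\le\rho$. Second, $\P(D_r>s+t)\le\P(D_r>s)\P(D_r>t)$. Summing over $s,t\ge0$ gives $\E D_r^2\le2\bar D_r^2$.

Attach an independent array of marks to each request. Use it to drive the links while that request is at the head of the target queue. By monotonicity, the number of slots spent on the request is at most the copy of $D_r$ computed from its array. The controller is always working on some request when the queues are not all empty. So $|\bm Q(t)|$ is at most the workload $V(t)$ given by
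\[
V(0)=0,\qquad V(t+1)=[V(t)-1]_++A(t),
\]
where $A(t)$ is the sum of these copies over the requests that arrive in slot $t$. The variables $A(t)$ are independent and identically distributed. With $\lambda_{\min}=\min_r\lambda_r$, they satisfy
\[
\E A\le R\rho<1,\qquad \E A^2\le1+2\sum_r\lambda_r\bar D_r^2\le1+\frac2{\lambda_{\min}} .
\]
Lemma~\ref{lem:queue}, with $S_k=1$, $a=1-R\rho$ and second moment bound $4/\lambda_{\min}$, completes the proof.
\end{proof}

\end{document}
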